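\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathrm{e}}

\title{A Short Proof of Local Practical Stability for\\ Nonholonomic Event-Triggered Source Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Rodrigues, Oliveira and Krsti\'c on event-triggered source seeking by a unicycle in a fixed quadratic field. The theorem assumes fast probing, tight triggering thresholds and a small initial error. It asserts practical exponential convergence to the source and a minimum dwell time independent of the probing frequency. The original proof constructs a periodic solution of the continuously updated loop and then a time-periodic Lyapunov matrix along it. Here, one change of variables and one Lyapunov inequality with a constant matrix suffice, and no averaging theorem is invoked. The theorem is recovered in full, with its explicit parameter ranges and constants. On those ranges, the decay rate obtained is at least nine times the original guarantee and does not depend on the relative threshold.
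\end{abstract}

\section{INTRODUCTION}

Event-triggered (ET) control saves communication by refreshing the control input only when the transmitted data have become too inaccurate. Its analysis usually treats the sampling error as a disturbance, whose size is limited by the triggering rule \cite{T07,LJ15}. Extremum seeking (ES) \cite{KW00} was combined with ET control in \cite{AUT25}. The combination is delicate because the sampling error then acts on a rapidly oscillating system.

In source seeking, an ES loop steers a vehicle toward the maximum of an unknown field. Rodrigues, Oliveira and Krsti\'c \cite{ROK} recently designed an ET version of the forward-velocity seeker of \cite{Z07}. Their main result \cite[Theorem~2]{ROK} concerns a fixed, possibly anisotropic, quadratic field. Under explicit conditions on the frequency, the thresholds and the initial state, it gives practical exponential convergence and a frequency-independent dwell time. The proof has four stages: a bound on a transition matrix, a periodic solution obtained by contraction in a function space, a converse Lyapunov construction along that solution, and a second Lyapunov argument for the sampled loop. We know of no other proof.

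Two other routes have been taken for related ET loops. Abdelgalil and Poveda \cite{AP25} apply averaging theorems for hybrid systems, which give semi-global practical stability but no explicit frequency threshold. Rodrigues, Oliveira, Krsti\'c and Jiang \cite{SG1,SG2} treat ES without filters by a small-gain argument. They use a pointwise sign property of that loop and iterate an estimate over dither periods. Their dwell-time bound decreases with the frequency.

The proof given here starts from the role of the periodic solution in \cite{ROK}, which is to cancel a zero-mean forcing term exactly. Exact cancellation is unnecessary, since the conclusion tolerates an error of the order of the probing period. We therefore subtract from the state the primitives of the forcing and of the oscillating linear coefficients, both at once. The result is a small perturbation of a constant Hurwitz system, and a single estimate (Lemma~\ref{lem}) replaces the four stages. It yields Theorem~\ref{thm:et}, which contains \cite[Theorem~2]{ROK} with its original constants (Corollary~\ref{cor}). Because the original statement mentions the periodic solution, we also derive that solution from the same lemma (Theorem~\ref{thm:ct}). No lemma or theorem of \cite{ROK} is assumed.

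The individual devices are known. The change of variables is the near-identity transformation of averaging theory \cite[Section~10.4]{K02}. Related corrections are used for constructive stability analysis in \cite{MMQ06,KFM24}, and the two primitives occur separately in \cite[Lemmas~3 and~4]{ROK}. Subtracting the primitive of the forcing, merging the quadratic term with the sampling error, and concluding by a first-exit argument are steps also found in \cite{SG1,SG2}. The dwell-time argument is that of \cite{ROK}, and the periodic solution comes from the usual entrainment argument for contracting systems \cite{RBS10}. Our contribution is their arrangement into one estimate that is sharp enough to give the whole theorem.

\emph{Notation:} Vector norms are Euclidean and matrix norms are induced. The mean of a periodic function $X$ is $\overline{X}$. ``Piecewise'' allows finitely many exceptional points in each compact interval. The symbols for the model and its constants follow \cite{ROK}.

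\section{PROBLEM FORMULATION}

\subsection{Vehicle and Source Signal}

The unicycle has position $p\in\mathbb{R}^2$ and turns at the constant rate $\omega_0>0$. Its motion is
\begin{equation}\label{eq:veh}
\dot p=vL(t),\qquad v=a_1\mu\omega_0\cos(\mu\omega_0t)+2L^\top(t)u,\qquad
L(t):=\begin{bmatrix}\cos(\omega_0t+\theta_0)\\ \sin(\omega_0t+\theta_0)\end{bmatrix},
\end{equation}
where $a_1>0$ is the dither amplitude, $\theta_0$ is the initial heading and $u\in\mathbb{R}^2$ is the tuning signal. The vehicle measures only
\[
f=f^*+q(p-p^*),\qquad q(\zeta):=\tfrac12\zeta^\top H^*\zeta,\qquad H^*:=-\operatorname{diag}(f_x,f_y).
\]
Two assumptions are in force throughout.

\begin{assum}\label{as:f}
The source position $p^*$, the peak value $f^*$ and the curvatures $f_x,f_y>0$ are unknown constants.
\end{assum}

\begin{assum}\label{as:w}
The frequency ratio $\mu$ is an integer larger than $3$.
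\end{assum}

\subsection{Dither and Demodulation Signals}

Let $\phi_\pm:=(\mu\pm1)\omega_0t\pm\theta_0$ and $E_\pm:=[\sin\phi_\pm,\ \mp\cos\phi_\pm]^\top$. The dither and demodulation vectors, of period $T:=2\pi/\omega_0$, are
\[
S:=\frac{a_1\mu}{2}\Big(\frac{E_+}{\mu+1}+\frac{E_-}{\mu-1}\Big),\qquad
M:=\frac m2\big((\mu-1)E_++(\mu+1)E_-\big),\qquad
m:=\frac{4(\mu^2-1)}{a_1\mu(\mu^2+1)}.
\]
Since $\dot S=a_1\mu\omega_0\cos(\mu\omega_0t)L$, the estimation error $\tilde p:=p-p^*-S$ obeys $\dot{\tilde p}=2LL^\top u$.

Put $s:=q(S)$ and $s_0:=\overline{s}$. As $E_\pm$ are unit vectors,
\begin{equation}\label{eq:dither}
\|S\|\le a_\mu:=\frac{\mu^2a_1}{\mu^2-1},\qquad \|M\|\le\mu m,\qquad \|MS^\top\|<4,\qquad |s-s_0|\le\|H^*\|a_\mu^2 .
\end{equation}
The mean values are
\begin{equation}\label{eq:means}
\overline{2LL^\top}=I_2,\qquad \overline S=\overline M=0,\qquad \overline{MS^\top}=I_2,\qquad \overline{M(s-s_0)}=0 .
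\end{equation}
The third identity follows from $\overline{E_\pm E_\pm^\top}=\frac12I_2$ and $\overline{E_+E_-^\top}=0$. For the fourth, $M$ has only the harmonics $\mu\pm1$ of $\omega_0$, while those of $s$ lie in $\{0,2,2\mu-2,2\mu,2\mu+2\}$. These sets are disjoint, because $2<\mu-1<\mu+1<2\mu-2$.

\section{CONTINUOUS-TIME TUNING LAW}

\subsection{Filters and Closed-Loop System}

The washout filter, the low-pass filter and the tuning law are
\begin{equation}\label{eq:filters}
\dot\eta=\omega_h(f-\eta),\qquad \dot\xi=-\omega_l\xi+\omega_lM(f-\eta),\qquad u=K(\xi+e),
\end{equation}
with $\omega_h,\omega_l>0$ and $K=\operatorname{diag}(k_1,k_2)>0$. The continuous-time loop has $e\equiv0$. In Section~\ref{sec:et}, $e$ will be the sampling error. With $\tilde\eta:=\eta-f^*-s_0$,
\begin{equation}\label{eq:hp}
f-\eta=q(\tilde p)+S^\top H^*\tilde p+(s-s_0)-\tilde\eta .
\end{equation}
Hence the state $z:=[\tilde p^\top,\xi^\top,\tilde\eta]^\top\in\mathbb{R}^5$ satisfies
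\begin{equation}\label{eq:cl}
\dot z=A(t)z+b(t)+N(t,z)+B(t)e,
\end{equation}
where $b:=(s-s_0)n$, $N:=q(\tilde p)n$ and
\[
A:=\begin{bmatrix}0&2LL^\top K&0\\ \omega_lMS^\top H^*&-\omega_lI_2&-\omega_lM\\ \omega_hS^\top H^*&0&-\omega_h\end{bmatrix},\qquad
n:=\begin{bmatrix}0\\ \omega_lM\\ \omega_h\end{bmatrix},\qquad
B:=\begin{bmatrix}2LL^\top K\\0\\0\end{bmatrix}.
\]
Let $C_N:=\frac12(\omega_l\mu m+\omega_h)\|H^*\|$. Adding the norms of the blocks and using \eqref{eq:dither}, we find
\begin{gather}
\|A\|\le L_A:=2\|K\|+\omega_l(4\|H^*\|+1+\mu m)+\omega_h(a_\mu\|H^*\|+1),\notag\\
\|B\|\le C_B:=2\|K\|,\qquad \|b\|\le2C_Na_\mu^2,\notag\\
\|N(t,z_a)-N(t,z_b)\|\le C_N(\|z_a\|+\|z_b\|)\|z_a-z_b\| .\label{eq:N}
\end{gather}
The last bound uses $q(\zeta)-q(\zeta')=\frac12(\zeta+\zeta')^\top H^*(\zeta-\zeta')$. In particular, $\|N(t,z)\|\le C_N\|z\|^2$.

\subsection{Average System}

By \eqref{eq:means}, $\overline b=0$ and the mean of $A$ is
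\[
\bar A=\begin{bmatrix}0&K&0\\ \omega_lH^*&-\omega_lI_2&0\\0&0&-\omega_h\end{bmatrix}.
\]
Its characteristic polynomial $(\lambda+\omega_h)(\lambda^2+\omega_l\lambda+\omega_lk_1f_x)(\lambda^2+\omega_l\lambda+\omega_lk_2f_y)$ is Hurwitz. Therefore the equation $\bar A^\top\bar P+\bar P\bar A=-I_5$ has a unique solution, which is symmetric and positive definite \cite[Theorem~4.6]{K02}. Let $\gamma_1$ and $\gamma_2$ be its smallest and largest eigenvalues. Since $\|\bar A\|\le L_A$, taking norms in this equation gives
\begin{equation}\label{eq:LA}
2\gamma_2L_A\ge1 .
\end{equation}
The analysis uses four further constants, all independent of $\omega_0$:
\[
c_0:=\sqrt{\frac{\gamma_2}{\gamma_1}}\ge1,\qquad \lambda_0:=\frac1{4\gamma_2},\qquad R_0:=\frac1{24\gamma_2C_N},\qquad C_0:=24\pi c_0\gamma_2L_AC_Na_\mu^2 .
\]
The basic condition on the probing frequency is
\begin{equation}\label{eq:freq}
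\omega_0\ge128\pi\gamma_2L_A^2 .
\end{equation}

\subsection{Auxiliary Result}

\begin{lemma}[Perturbed linear part]\label{lem}
Assume \eqref{eq:freq}. Let $g$ be continuous and $T$-periodic, with $\overline g=0$ and $\|g\|\le C_g$. Let $\chi:[0,t')\to\mathbb{R}^5$, with $t'\le\infty$, be a continuous, piecewise $C^1$ solution of
\[
\dot\chi=A(t)\chi+g(t)+d(t).
\]
Suppose that, for some $\delta\ge0$ and $R\in(0,\infty]$,
\begin{equation}\label{eq:d}
\|d(t)\|\le\frac{\|\chi(t)\|}{12\gamma_2}+\delta\qquad\text{whenever }\|\chi(t)\|\le R .
\end{equation}
Put $h:=\gamma_2(\delta+2\pi L_AC_g/\omega_0)$. If $2c_0\|\chi(0)\|+6c_0h<R$, then
\begin{equation}\label{eq:est}
\|\chi(t)\|\le2c_0\ee^{-\lambda_0t}\|\chi(0)\|+6c_0h,\qquad \forall t\in[0,t').
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: change of variables.} For a continuous $T$-periodic $X$ and $t\in[0,T]$,
\[
\int_0^t(X-\overline X)\,d\tau=\Big(1-\frac tT\Big)\int_0^tX\,d\tau-\frac tT\int_t^TX\,d\tau .
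\]
The right side has norm at most $\frac T2\sup\|X\|$. The left side is $T$-periodic, so this bound holds for all $t$. With $\nu:=\pi L_A/\omega_0$, the primitives
\[
W(t):=\int_0^t(A-\bar A)\,d\tau,\qquad \beta(t):=\int_0^tg\,d\tau
\]
thus satisfy $\|W\|\le\nu$ and $\|\beta\|\le\nu C_g/L_A$. Note that $h=\gamma_2\delta+2\gamma_2\nu C_g$. Condition \eqref{eq:freq} reads $\gamma_2L_A\nu\le\frac1{128}$, and \eqref{eq:LA} then gives $\nu\le\frac18$ and $\|\beta\|\le h$. Define
\[
w:=\chi-W\chi-\beta .
\]
Then $w(0)=\chi(0)$ and
\begin{equation}\label{eq:back}
\|\chi\|\le\tfrac87(\|w\|+h).
\end{equation}
Differentiation gives $\dot w=\bar A\chi+d-W\dot\chi$, that is,
\[
\dot w=\bar Aw+r,\qquad r:=\bar A(W\chi+\beta)-W(A\chi+g)+(I_5-W)d .
\]

\emph{Step 2: Lyapunov estimate.} Consider an interval $[0,\bar t\,]\subset[0,t')$ on which $\|\chi\|\le R$. Each of the first two terms of $r$ has norm at most $\nu(L_A\|\chi\|+C_g)$, and the third has norm at most $\frac98\|d\|$. By \eqref{eq:d} and \eqref{eq:back},
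\[
2\gamma_2\|r\|\le\big(\tfrac1{32}+\tfrac3{16}\big)\|\chi\|+4\gamma_2\nu C_g+\tfrac94\gamma_2\delta
\le\tfrac7{32}\|\chi\|+\tfrac94h\le\tfrac14\|w\|+\tfrac52h .
\]
Consequently, the continuous function $V:=w^\top\bar Pw$ satisfies, except at finitely many points,
\[
\dot V\le-\|w\|^2+2\gamma_2\|r\|\|w\|\le-\tfrac34\|w\|^2+\tfrac52h\|w\|\le-\tfrac12\|w\|^2+\tfrac{25}4h^2\le-2\lambda_0V+\tfrac{25}4h^2 .
\]
Integration yields $\gamma_1\|w\|^2\le\gamma_2\big(\ee^{-2\lambda_0t}\|\chi(0)\|^2+\frac{25}2h^2\big)$, so $\|w\|\le c_0\big(\ee^{-\lambda_0t}\|\chi(0)\|+4h\big)$. With \eqref{eq:back}, this gives \eqref{eq:est} on $[0,\bar t\,]$.

Finally, $\|\chi(0)\|<R$. If $\|\chi\|$ first reached $R$ at a time $\bar t$, then \eqref{eq:est} would give $\|\chi(\bar t\,)\|<R$, a contradiction. Hence \eqref{eq:est} holds on $[0,t')$.
\end{proof}

For $g=b$ we take $C_g=2C_Na_\mu^2$, and the last term of \eqref{eq:est} becomes
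\begin{equation}\label{eq:h}
6c_0h=6c_0\gamma_2\delta+C_0/\omega_0 .
\end{equation}

\subsection{Stability of the Continuous-Time Loop}

The next result is not used in the proof of Theorem~\ref{thm:et}. It supplies the periodic solution that appears in the wording of \cite[Theorem~2]{ROK}.

\begin{theorem}\label{thm:ct}
Consider \eqref{eq:cl} with $e\equiv0$, under Assumptions~\ref{as:f} and~\ref{as:w}. Let $\omega_0$ satisfy \eqref{eq:freq} and $3c_0C_0/\omega_0<R_0$. Then:
\begin{enumerate}
\item[(a)] If $2c_0\|z(0)\|+C_0/\omega_0<R_0$, the solution is defined on $[0,\infty)$ and satisfies $\|z(t)\|\le2c_0\ee^{-\lambda_0t}\|z(0)\|+C_0/\omega_0$.
\item[(b)] Exactly one $T$-periodic solution $z_{\rm per}$ lies in the ball $\|z\|\le R_0$. It is locally exponentially stable, and $\|z_{\rm per}(t)\|\le C_0/\omega_0$ for all $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a)} Apply Lemma~\ref{lem} on the maximal interval of existence, with $g=b$, $d=N$, $\delta=0$ and $R=R_0$. The solution is bounded, so this interval is $[0,\infty)$.

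\emph{(b)} Let $z_a$ and $z_b$ be solutions that stay in the ball. By \eqref{eq:N}, their difference satisfies the hypotheses of Lemma~\ref{lem} with $g=0$, $C_g=\delta=0$ and $R=\infty$. Thus
\begin{equation}\label{eq:inc}
\|z_a(t)-z_b(t)\|\le2c_0\ee^{-\lambda_0t}\|z_a(0)-z_b(0)\| .
\end{equation}
Let $z$ be the solution with $z(0)=0$, so that $\|z\|\le C_0/\omega_0$ by (a). Applied to $z(\cdot+T)$ and $z$, inequality \eqref{eq:inc} shows that the shifts $z(\cdot+jT)$, $j=0,1,\dots$, are uniformly Cauchy on $[0,\infty)$. Their limit $z_{\rm per}$ is $T$-periodic and bounded by $C_0/\omega_0$. As a uniform limit of solutions, it is a solution. Uniqueness follows from \eqref{eq:inc}. So does exponential stability, because $3c_0C_0/\omega_0<R_0$ makes (a) applicable to every initial state near $z_{\rm per}(0)$.
\end{proof}

\section{EVENT-TRIGGERED SOURCE SEEKING}\label{sec:et}

\subsection{Event-Triggering Mechanism}

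\begin{definition}[Triggering rule of \cite{ROK}]\label{def}
Fix $\sigma\in(0,1)$, $\alpha>0$ and $\varepsilon_0>0$, and let $t_0=0$. On $[t_\kappa,t_{\kappa+1})$ the input is $u=K\xi(t_\kappa)$, so that $e(t)=\xi(t_\kappa)-\xi(t)$ in \eqref{eq:filters}. The next event time is
\[
t_{\kappa+1}:=\inf\big\{t>t_\kappa:\ \alpha\|\xi(t_\kappa)-\xi(t)\|\ge\sigma\|\xi(t)\|+\varepsilon_0\big\}.
\]
If this set is empty, then $t_{\kappa+1}:=\infty$ and the sequence stops.
\end{definition}

\subsection{Convergence and Stability Guarantees}

Define
\begin{align*}
\Gamma&:=\frac{6c_0\gamma_2C_B}{\alpha}\,\varepsilon_0+\frac{C_0}{\omega_0},\\
\Lambda(R)&:=\omega_lR+\omega_l\mu m\Big(\tfrac12\|H^*\|R^2+a_\mu\|H^*\|R+\|H^*\|a_\mu^2+R\Big).
\end{align*}
The function $\Lambda$ is increasing and does not involve $\omega_0$. By \eqref{eq:dither}, \eqref{eq:filters} and \eqref{eq:hp}, $\|\dot\xi\|\le\Lambda(R)$ whenever $\|z\|\le R$.

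\begin{theorem}\label{thm:et}
Consider \eqref{eq:cl} with the mechanism of Definition~\ref{def}, under Assumptions~\ref{as:f} and~\ref{as:w}. Let $\omega_0$ satisfy \eqref{eq:freq}, and suppose that, for some $R$,
\begin{equation}\label{eq:cond}
\alpha\ge24\sigma\gamma_2C_B,\qquad 2c_0\|z(0)\|+\Gamma<R\le R_0 .
\end{equation}
Then:
\begin{enumerate}
\item[(a)] There is a unique solution, and it is defined on $[0,\infty)$.
\item[(b)] Consecutive events satisfy $t_{\kappa+1}-t_\kappa\ge\varepsilon_0/(\alpha\Lambda(R))$.
\item[(c)] For all $t\ge0$, $\ \|p(t)-p^*\|\le2c_0\ee^{-\lambda_0t}\|z(0)\|+a_\mu+\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
While $u$ is held constant, $p$ is obtained from \eqref{eq:veh} by integration, after which $\eta$ and $\xi$ solve linear equations. Hence the solution is unique and cannot escape between events. Moreover, $t_{\kappa+1}>t_\kappa$, because $\xi$ is continuous and $\varepsilon_0>0$. This defines a unique continuous, piecewise $C^1$ solution on $[0,t_\infty)$, where $t_\infty:=\sup_\kappa t_\kappa$.

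\emph{Part A (stability).} The triggering rule keeps $\alpha\|e\|\le\sigma\|z\|+\varepsilon_0$. Thus, whenever $\|z\|\le R$, the input $d:=N+Be$ satisfies
\[
\|d\|\le\Big(C_NR_0+\frac{\sigma C_B}{\alpha}\Big)\|z\|+\frac{C_B\varepsilon_0}{\alpha}\le\frac{\|z\|}{12\gamma_2}+\frac{C_B\varepsilon_0}{\alpha}.
\]
Lemma~\ref{lem} and \eqref{eq:h}, with $g=b$ and $\delta=C_B\varepsilon_0/\alpha$, give
\begin{equation}\label{eq:z}
\|z(t)\|\le2c_0\ee^{-\lambda_0t}\|z(0)\|+\Gamma<R,\qquad\forall t\in[0,t_\infty).
\end{equation}

\emph{Part B (exclusion of Zeno behavior).} By \eqref{eq:z}, $\|\dot\xi\|\le\Lambda(R)$ on $[0,t_\infty)$. If $t_{\kappa+1}$ is finite, the triggering inequality holds there by continuity, so
\[
\varepsilon_0\le\alpha\|\xi(t_\kappa)-\xi(t_{\kappa+1})\|\le\alpha\Lambda(R)(t_{\kappa+1}-t_\kappa).
\]
This proves (b) and forces $t_\infty=\infty$, which proves (a). Statement (c) follows from \eqref{eq:z} and $\|p-p^*\|=\|\tilde p+S\|\le\|z\|+a_\mu$.
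\end{proof}

\subsection{Recovery of the Original Statement}

It remains to compare constants. For $\sigma_0\in(0,1-\sigma)$, those of \cite{ROK} are, in the present notation,
\begin{gather*}
\alpha_1:=\Big(2L_A+\frac1{12\gamma_2}\Big)^{-1},\qquad \alpha_2:=18c_0^2\gamma_2,\qquad c_1:=\sqrt{\frac{\alpha_2}{\alpha_1}},\qquad \lambda(\sigma):=\frac{1-\sigma-\sigma_0}{2\alpha_2},\\
C_p:=\frac{8\pi}3C_Na_\mu^2(1+12c_0\gamma_2L_A),\qquad \rho_p:=\frac{R_0}{2c_0},\qquad \rho_0:=\frac{\sigma_0}{4\alpha_2C_N},\qquad \rho:=\frac{\rho_0}{4c_1},\\
\alpha^*:=2\alpha_2C_B,\qquad \bar\varepsilon_0:=\frac{\rho_0}{2c_1}\sqrt{\frac{\sigma_0(1-\sigma-\sigma_0)}2},\\
\bar\omega_0:=\max\Big\{128\pi\gamma_2L_A^2,\ \frac{C_p}{\rho_p},\ 48\gamma_2C_NC_p,\ \frac{C_p}\rho,\ \frac{C_p}{\bar\varepsilon_0}\Big\},\qquad
L_D:=\Lambda\Big(\rho_0+\frac{C_p}{\bar\omega_0}+1\Big).
\end{gather*}
None of them depends on $\omega_0$ or $\varepsilon_0$.

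\begin{corollary}[{\cite[Theorem~2]{ROK}}]\label{cor}
Consider \eqref{eq:cl} with the mechanism of Definition~\ref{def}, under Assumptions~\ref{as:f} and~\ref{as:w}. Let $\alpha\ge\alpha^*$, $0<\varepsilon_0\le\bar\varepsilon_0$, $\omega_0\ge\bar\omega_0$ and $\|z(0)\|\le\rho$. Then:
\begin{enumerate}
\item[(a)] There is a unique solution, and it is defined on $[0,\infty)$.
\item[(b)] Consecutive events satisfy $t_{\kappa+1}-t_\kappa\ge\varepsilon_0/(\alpha L_D)$.
\item[(c)] The continuous-time loop has a unique $T$-periodic solution $z_{\rm per}$ in the ball $\|z\|\le\rho_p$, and, for all $t\ge0$,
\[
\|p(t)-p^*\|\le c_1\ee^{-\lambda(\sigma)t}\|z(0)-z_{\rm per}(0)\|+\frac{\mu^2}{\mu^2-1}a_1+\frac{\varepsilon_0}6+\frac{(c_1+1)C_p}{\omega_0}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:LA}, $c_1^2\ge2L_A\alpha_2\ge18c_0^2$, so $c_1\ge4c_0\ge4$. The definitions give $C_0\le C_p$, $\lambda(\sigma)\le\lambda_0$ and $\rho_0,\rho_p\le R_0$. Since $\alpha\ge36c_0^2\gamma_2C_B$, the first condition in \eqref{eq:cond} holds and $\Gamma\le\varepsilon_0/6+C_p/\omega_0$. Since $C_p/\omega_0\le\rho$,
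\[
2c_0\|z(0)\|+\Gamma\le3c_0\rho+\bar\varepsilon_0\le\tfrac3{16}\rho_0+\tfrac18\rho_0<\rho_0 .
\]
Theorem~\ref{thm:et} therefore applies with $R=\rho_0$. As $\Lambda(\rho_0)\le L_D$, this proves (a) and (b).

Likewise, $3c_0C_0/\omega_0\le3c_0\rho<R_0$. Theorem~\ref{thm:ct} then gives $z_{\rm per}$ and its uniqueness, with $\|z_{\rm per}\|\le C_p/\omega_0\le\rho_p$. Substituting $\|z(0)\|\le\|z(0)-z_{\rm per}(0)\|+C_p/\omega_0$ into Theorem~\ref{thm:et}(c) proves (c).
\end{proof}

\begin{remark}[Role of the triggering parameters]
The parameters of the rule enter Theorem~\ref{thm:et} only through the ratios $\sigma/\alpha$ and $\varepsilon_0/\alpha$. On the whole range of Corollary~\ref{cor}, it gives the rate $\lambda_0>9c_0^2\lambda(\sigma)$. The vanishing of $\lambda(\sigma)$ as $\sigma\to1-\sigma_0$ is thus a feature of the earlier estimate rather than of the loop.
\end{remark}

\begin{remark}[Size of the constants]
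The example of \cite{ROK} has $f_x=1$, $f_y=0.5$, $K=I_2$, $\omega_l=1.3$, $\omega_h=0.75$ and $\sigma=0.75$, so that $\gamma_1\approx0.469$ and $\gamma_2\approx2.142$. Then $\lambda_0\approx0.117$, whereas $\lambda(\sigma)<7.1\times10^{-4}$. The lower bound on $\alpha$ in \eqref{eq:cond} is about $77$, whereas $\alpha^*\approx705$. Both sets of conditions are conservative, and neither covers the value $\alpha=1$ simulated there.
\end{remark}

\section{CONCLUSION}

For a fixed quadratic field, fast probing, tight thresholds and a small initial error, the convergence and dwell-time guarantees of the event-triggered source seeker of \cite{ROK} follow from a single perturbation estimate. After the primitives of the oscillating terms are subtracted from the state, the constant Lyapunov matrix of the average linear system controls the exact sampled loop. No transition matrix, periodic reference trajectory or converse Lyapunov function is needed for this purpose, and the original parameter ranges and constants are retained.

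\end{document}
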